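# Accuracy or Privacy in Social Recommendations – A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation computed from a social graph can reveal the links behind it. Machanavajjhala, Korolova and Das Sarma quantified the cost of preventing this. Their main theorem concerns exchangeable utility functions that are concentrated on $\beta=o(n/\log n)$ of the $n$ nodes. It states that, at maximum degree $\alpha\log n$, an $\epsilon$-differentially private recommender with constant worst-case accuracy needs $\epsilon\ge\frac1\alpha(\frac14-o(1))$.

We give a short proof by relabeling the nodes at random. It uses neither utility thresholds nor the original monotonicity assumption. In the original model, where the algorithm sees only the utility vector, it covers every fixed $\alpha$ and every $\beta=o(n)$. For algorithms that may see the whole graph, and $\beta\le n^{b+o(1)}$ with $0\le b<1$, it gives the constant $(1-b)/3$ in place of $1/4$. A separate construction shows that this constant is optimal for such algorithms.

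## 1. INTRODUCTION

Many online services suggest people and products by examining a user's social connections. A good suggestion depends on those connections, and so it carries information about them. A service that promises to keep links confidential therefore needs to know how much accuracy the promise will cost.

Machanavajjhala, Korolova and Das Sarma [8] gave an answer that does not depend on the particular way recommendations are scored. Suppose that scores ignore node names, and that a few nodes hold a constant share of the total score. Then on graphs of logarithmic degree, constant accuracy forces the privacy parameter to stay bounded away from zero [8, Theorem 1].

Their proof divides the nodes into high and low utility groups at an adjustable threshold. It bounds the probability of each group, promotes an unlikely node by rewiring the graph, and applies monotonicity to the promoted node. It then sets the threshold to $u_{\max}/\log n$, bounds the size of the high group, and estimates the resulting expression.

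In this paper we replace these steps by two estimates of one number: the largest probability with which a node is recommended after the graph is randomly relabeled. Accuracy makes this number large, and privacy makes it small.

**Our Contributions.** We consider one recommendation to one target node, with all edges sensitive. Utilities are exchangeable, concentrated on $\beta$ nodes, and not all zero. The algorithm has constant worst-case accuracy. In this setting:

- We show that $\epsilon\ge(\log(n/\beta)-O(1))/(3d)$ at maximum degree $d$, even if the algorithm is not monotonic and sees the whole graph. The argument of [8] has $4d$ in the denominator and loses a further $\log\log n$ in the numerator. (Section 4.2)
- We show that $\epsilon\ge\log(n/\beta)-O(1)$ if the algorithm sees only the utility vector, as in [8]. For fixed $\alpha$, this gives their theorem in its entire stated range $\beta=o(n/\log n)$. The original calculation reaches the constant $1/4$ only for $\beta=n^{o(1)}$. (Section 4.2)
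- We construct utility functions and algorithms that match the leading terms of both bounds. These constructions are not needed for the proof. (Section 5)

The complete proof of the lower bounds is Appendix A, and it relies on no outside result.

## 2. RELATED WORK

The closest work is [8] and its preliminary version [7]. We take from it the model, the axioms, and the idea of exchanging two nodes by changing $O(d)$ edges. Appendix A of [8] also remarks, omitting the details, that this exchange can replace monotonicity when the algorithm uses only utilities and ignores node names. Our first bound develops that remark and needs neither condition. Hammoud and Yu [5] restate the theorem, with the same derivation, and apply it to exposure notification. We know of no other proof.

Our tools are standard. Averaging a procedure over a symmetry group is classical in statistical decision theory. In differential privacy, Alvim et al. [1] exploit symmetries of the input space, and McKenna and Sheldon [9] study symmetric selection mechanisms. Comparing many inputs with one reference input is the packing method of Hardt and Talwar [6]. Gupta et al. [4] delete the edges at one vertex in a lower bound for minimum cut. Fan and Zou [3] use such deletions for densest subgraph, and label swaps for correlation clustering. Our second bound rests on the familiar observation that multiplicative guarantees conflict with privacy near inputs of value zero.

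What we add is the combination of these tools into a short proof of the theorem of [8], together with the sharp constant.

## 3. MODEL

This section recalls the definitions of [8] and fixes notation. Logarithms are natural, and asymptotic statements refer to $n\to\infty$.

### 3.1 Social Recommendation Algorithm

All graphs are simple and undirected, on a fixed set $V$ of $n$ nodes. We fix a target $r\in V$ and call the other $m=n-1$ nodes *candidates*. A utility function assigns a number $u_i^G\ge0$ to each graph $G$ and candidate $i$. We write $u^G$ for the vector of these numbers and $u^G_{\max}$ for its largest entry.

An algorithm $R$ assigns to each graph $G$ a probability vector $p^G$ on the candidates. We call $R$ *utility-based* if $p^G$ is a function of $u^G$ alone. This is the convention of [8, Section 3.3], and we assume it only where stated.

### 3.2 Privacy Definition

Let $\operatorname{dist}(G,H)$ be the number of edges that belong to exactly one of $G$ and $H$.

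**DEFINITION 1.** *$R$ is $\epsilon$-differentially private if $p_i^G\le e^\epsilon p_i^H$ for every candidate $i$ whenever $\operatorname{dist}(G,H)=1$.*

Changing one edge at a time gives, for all $G$ and $H$,

$$p_i^G\le e^{\epsilon\operatorname{dist}(G,H)}\,p_i^H. \tag{1}$$

### 3.3 Problem Statement

**DEFINITION 2 (ACCURACY).** *For $a>0$, $R$ is $a$-accurate on $G$ if $\sum_i u_i^Gp_i^G\ge a\,u^G_{\max}$. It is $a$-accurate if this holds on every graph.*

Our $a$ is the $1-\delta$ of [8]. There accuracy is a ratio with denominator $u^G_{\max}$, so it concerns graphs with $u^G\ne0$. The problem is to determine how small $\epsilon$ can be when $a$ is a constant.

## 4. GENERIC PRIVACY LOWER BOUNDS

We first state the two axioms, and then the bounds that follow from them.

### 4.1 Properties of Utility Functions and Algorithms

A *relabeling* is a permutation $\pi$ of $V$ that fixes $r$. The image $\pi G$ is called a *copy* of $G$.

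**AXIOM 1 (EXCHANGEABILITY).** *For all graphs $G$, relabelings $\pi$ and candidates $i$, we have $u^{\pi G}_{\pi(i)}=u_i^G$.*

**AXIOM 2 (CONCENTRATION).** *In every graph, some $\beta$ candidates hold at least a fraction $\kappa>0$ of the total utility.*

Here $\kappa$ names the $\Omega(1)$ constant of [8]. We use concentration only through its immediate consequence

$$\sum_i u_i^G\le\frac\beta\kappa\,u^G_{\max}. \tag{2}$$

An algorithm is *monotonic* if $u_i^G>u_j^G$ implies $p_i^G>p_j^G$. Our lower bounds do not need this property.

### 4.2 General Lower Bound

We outline the argument here and prove the statements in Appendix A.

Relabel the graph at random, run the algorithm, and translate its answer back. Let $q_i$ be the probability of obtaining node $i$. This procedure is as private and as accurate as the original one, and it ignores node names. By (2), accuracy forces some $q_i$ to be at least $a\kappa/\beta$.

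Now delete the edges at $i$. From this one graph, at most $3d$ edge changes put any chosen candidate in the original position of $i$, where it has probability $q_i$. So each of the $m$ candidates already had probability at least $e^{-3\epsilon d}q_i$. These probabilities sum to one, which gives the main trade-off.

**LEMMA 1.** *Assume Axiom 1. Let $G$ have maximum degree at most $d$ and satisfy (2), with $u^G\ne0$. If $R$ is $\epsilon$-differentially private and is $a$-accurate on every copy of $G$, then*

$$a\le\frac{\beta}{\kappa m}\,e^{3\epsilon d}.$$

For example, take a network of 400 million nodes with maximum degree 30, in which 50 candidates hold half of the utility. Every $0.1$-differentially private algorithm has accuracy below $0.0021$ on some copy of this network.

For a utility-based algorithm there is an even closer comparison. An edge-minimal graph with nonzero utility is either empty or one edge away from a graph whose utility vector is zero.

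**LEMMA 2.** *Assume Axioms 1 and 2, and that $u^G\ne0$ for some $G$. If $R$ is utility-based, $\epsilon$-differentially private and $a$-accurate, then*

$$a\le\frac{\beta}{\kappa m}\,e^{\epsilon}.$$

Lemma 2 draws its strength from the requirement of accuracy on every graph, while Lemma 1 needs accuracy only on copies of the given graph. Taking logarithms gives the theorem.

**THEOREM 1.** *Fix $a,\kappa>0$ and assume Axioms 1 and 2. Suppose $u^G\ne0$ for some graph $G$ of maximum degree at most $\alpha\log n$. Then an $\epsilon$-differentially private, $a$-accurate algorithm $R$ satisfies*

$$\epsilon\ge\frac1\alpha\left(\frac14-o(1)\right) \tag{3}$$

*in each of the following cases:*

*(a) $R$ is utility-based, $\beta=o(n)$, and $\alpha>0$ is fixed (or just bounded away from zero);*

*(b) $R$ is arbitrary, $\beta\le n^{1/4+o(1)}$, and $\alpha=\alpha(n)>0$ is arbitrary.*

*More generally, for arbitrary $R$ and $\alpha>0$, if $\beta\le n^{b+o(1)}$ with $b\in[0,1)$ fixed, then*

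$$\epsilon\ge\frac1\alpha\left(\frac{1-b}{3}-o(1)\right). \tag{4}$$

Case (a) contains Theorem 1 of [8], in its own model and for its full range $\beta=o(n/\log n)$.

The calculation in [8, Appendix B] ends at $(\log n-\log\beta-\log\log n)/(4d)$, up to an additive constant in the numerator. It therefore yields (3) only when $\beta=n^{o(1)}$. In that range, (4) improves $1/4$ to $1/3$. For instance, at maximum degree $\log n$ the value $\epsilon=0.24$ excluded in [8] becomes $\epsilon=0.33$, even for algorithms that see the graph.

## 5. PRIVACY-PRESERVING ALGORITHMS

This section shows that the axioms allow no substantially better bounds. The utility functions are designed for that purpose and are not meant for practical use. Proofs are in Appendix B.

The first algorithm weights each candidate by the number of edge changes needed to make it useful. The weights are those of the exponential mechanism [10] with a distance score, as in Asi and Duchi [2]. The remaining probability is spread uniformly, much as in [8, Appendix F].

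**THEOREM 2.** *Let $d\ge3$ be an integer, let $\beta\ge2d^2$ be a multiple of $2d$, and let $m-\beta$ be a positive multiple of $d+1$. There is a utility function that satisfies Axioms 1 and 2 with $\kappa=1$, is nonzero on a graph of maximum degree $d$, and admits a monotonic, $\frac1{10}$-accurate, $\epsilon$-differentially private algorithm with*

$$\epsilon=\frac{\log(m/\beta)}{3d-6}.$$

*This algorithm reads the whole graph.*

To compare with (4), fix $\alpha>0$ and $b\in[0,1)$, and let $d\to\infty$ with

$$\beta=2d^2\lceil e^{bd/\alpha}\rceil,\qquad m=\beta+(d+1)\lceil e^{d/\alpha}\rceil.$$

Then $d\le\alpha\log n$, $\beta=n^{b+o(1)}$ and $\epsilon=(1-b+o(1))/(3\alpha)$. So the constant in (4) is optimal, and the exponent $1/4$ in Theorem 1(b) cannot be raised. In particular, case (a) needs the convention of [8] that algorithms are utility-based.

The second algorithm matches Lemma 2 up to an additive constant in $\epsilon$.

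**THEOREM 3.** *Let $\beta$ be even, with $2\le\beta\le m$. There is a utility function that satisfies Axioms 1 and 2 with $\kappa=1$, is nonzero on a graph of maximum degree $1$, and admits a utility-based, monotonic, $\frac12$-accurate, $\log(2m/\beta)$-differentially private algorithm.*

With $\beta\sim n/\log^2n$, this gives $\epsilon=O(\log\log n)$ at $\alpha=1/\log n$. Hence case (a) would be false if $\alpha$ were allowed to tend to zero arbitrarily fast.

## 6. EXTENSIONS AND FUTURE WORK

Thresholds can also be avoided when a specific utility function allows cheaper rewiring, as in [8, Section 5]. Assume Axiom 2, and let $R$ be monotonic, $a$-accurate and $\epsilon$-differentially private. Suppose $t$ edge changes turn a least likely candidate $x$ of $G$ into the unique best candidate of $G'$. Then $x$ is the most likely candidate of $G'$, so (2) and (1) give

$$a\kappa/\beta\le p_x^{G'}\le e^{\epsilon t}/m.$$

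Our matching examples use utilities that change abruptly when one edge changes. It would be interesting to find the optimal constant under a natural sensitivity condition, with accuracy required only on a realistic class of graphs.

# APPENDIX

## A. PROOFS FOR GENERAL BOUND

Let $\pi$ be a uniformly random relabeling. For every graph $G$, define the probability vector

$$q_i^G=\mathbb E_\pi\big[p^{\pi G}_{\pi(i)}\big].$$

Relabeling preserves distances, so $q$ satisfies (1). For any relabeling $\tau$, the product $\pi\tau$ is again uniform, so $q^{\tau G}_{\tau(i)}=q_i^G$.

Suppose $u^G\ne0$, (2) holds for $G$, and $R$ is $a$-accurate on all copies of $G$. By exchangeability, accuracy on $\pi G$ reads $a\,u^G_{\max}\le\sum_i u_i^G\,p^{\pi G}_{\pi(i)}$. Average over $\pi$, divide by $u^G_{\max}$, and apply (2):

$$a\le\frac{\sum_i u_i^Gq_i^G}{u^G_{\max}}\le\frac\beta\kappa\,\max_i q_i^G. \tag{5}$$

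**Proof of Lemma 1**

PROOF. Fix a candidate $i$, and let $H$ be $G$ with the edges at $i$ deleted. For any candidate $j$, let $\tau$ exchange $i$ and $j$ (the identity if $j=i$). The graphs $\tau G$ and $H$ differ only in edges that meet $\{i,j\}$. There are at most $2d$ such edges in $\tau G$ and at most $d$ in $H$. Hence

$$q_i^G=q_j^{\tau G}\le e^{3\epsilon d}\,q_j^H.$$

Summing over $j$ gives $m\,q_i^G\le e^{3\epsilon d}$. Now apply (5). □

**Proof of Lemma 2**

PROOF. Choose $G$ with the fewest edges subject to $u^G\ne0$. Let $H$ be $G$ with one edge deleted, or $H=G$ if $G$ has no edges. All copies of $H$ have the same utility vector: in the first case it is zero by minimality, and in the second there is only one copy. As $R$ is utility-based, $p^{\pi H}=p^H$ for all $\pi$. Since $\pi(i)$ is a uniformly random candidate,

$$q_i^G\le e^\epsilon q_i^H=e^\epsilon\,\mathbb E_\pi\big[p^H_{\pi(i)}\big]=e^\epsilon/m.$$

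Now apply (5). □

**Proof of Theorem 1**

PROOF. In case (a), Lemma 2 gives $\epsilon\ge\log(a\kappa m/\beta)\to\infty$, which eventually exceeds $1/(4\alpha)$. If $\beta\le n^{b+o(1)}$, Lemma 1 gives

$$3\epsilon\alpha\log n\ge\log(a\kappa m/\beta)\ge(1-b-o(1))\log n.$$

This is (4), and $b=1/4$ gives case (b). □

## B. PROOFS FOR MATCHING ALGORITHMS

**Proof of Theorem 2**

Let $\mathcal F$ consist of all graphs in which $r$ is isolated, $\beta$ candidates form components isomorphic to $K_{d,d}$, and the other candidates form components isomorphic to $K_{d+1}$. Call the first $\beta$ candidates *good* in that graph. Set $u_i^G=1$ if $G\in\mathcal F$ and $i$ is good in $G$, and $u_i^G=0$ otherwise. Both axioms hold, with $\kappa=1$.

Put $T=3d-6$, so that $e^{-\epsilon T}=\beta/m$. Define

$$D(G,i)=\min\{\operatorname{dist}(G,F): F\in\mathcal F,\ i\text{ is good in }F\}.$$

**CLAIM 1.** *For every graph $G$, at most $4\beta$ candidates have $D(G,i)<T$.*

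PROOF. We may assume that $\operatorname{dist}(G,F_0)<T$ for some $F_0\in\mathcal F$, as otherwise there are no such candidates. The differing edges meet fewer than $2T$ of the $K_{d+1}$ components of $F_0$. Those components and the good nodes of $F_0$ contain at most

$$2T(d+1)+\beta\le6d^2+\beta\le4\beta$$

candidates. Every other candidate $i$ lies in a $K_{d+1}$ component $Q$ of $G$ itself. We show that $D(G,i)\ge T$ for such $i$.

Let $i$ be good in $F\in\mathcal F$. In $F$, every candidate has degree $d$ and $i$ lies in no triangle. Let $S$ be the set of $F$-neighbors of $i$ in $Q$, let $s=|S|$, and let $L=Q\setminus(S\cup\{i\})$, so that $|L|=d-s$. Then $G$ and $F$ differ in the following distinct edges:

- the $d-s$ edges of $G$ from $i$ to $L$;
- the $\binom s2$ edges of $G$ inside $S$;
- the $d-s$ edges of $F$ from $i$ to nodes outside $Q$;
- for each node of $L$, at least one edge of $F$ leaving $Q$, since that node has at most $d-1$ $F$-neighbors in $Q$.

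Since $s$ is an integer,

$$\operatorname{dist}(G,F)\ge3(d-s)+\binom s2=T+\frac{(s-3)(s-4)}2\ge T.\qquad\square$$

PROOF OF THE THEOREM. Define

$$w_i^G=\frac{e^{-\epsilon D(G,i)}}{10\beta},\qquad W^G=\sum_i w_i^G,\qquad p_i^G=w_i^G+\frac{1-W^G}{m}.$$

By Claim 1, $W^G\le(4\beta+me^{-\epsilon T})/(10\beta)=\frac12$. So $p^G$ is a probability vector.

For $G\in\mathcal F$, each good node has weight $1/(10\beta)$ and every other candidate has strictly smaller weight. The algorithm is therefore monotonic and $\frac1{10}$-accurate on $\mathcal F$. On other graphs all utilities vanish, and both conditions hold trivially.

For privacy, let $\operatorname{dist}(G,H)=1$. Then $|D(G,i)-D(H,i)|\le1$, so $e^{-\epsilon}w_i^H\le w_i^G\le e^\epsilon w_i^H$. Using $W^H\le1-W^H$, we also have

$$1-W^G\le(1-W^H)+(1-e^{-\epsilon})W^H\le(2-e^{-\epsilon})(1-W^H)\le e^\epsilon(1-W^H).$$

Together these give $p_i^G\le e^\epsilon p_i^H$. □

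**Proof of Theorem 3**

PROOF. If exactly $\beta$ candidates are non-isolated, give each of them utility $1$. Set all other utilities to $0$. Both axioms hold with $\kappa=1$, and the utility is nonzero on a matching of $\beta$ candidates.

With probability $\frac12$, recommend a uniformly random candidate. Otherwise recommend a uniformly random candidate of maximum utility. This algorithm is utility-based and $\frac12$-accurate, and it is monotonic because utilities take at most two values. The number of maximizers is $\beta$ or $m$, so every $p_i^G$ lies in $[\frac1{2m},\frac1\beta]$. Any two of these probabilities therefore have ratio at most $2m/\beta$. □
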